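\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[square,numbers,sort&compress]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of the saddle point theorem for recursive utility optimization with concave coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. This paper revisits the maximization of a recursive utility of nonnegative terminal wealth in a Brownian market. The drift of the wealth and the generator of the utility are concave and Lipschitz, possibly nonsmooth, and the drift is nonnegative at the origin. The terminal utility is a strictly concave Inada utility, finite at zero, unbounded above, and growing at most like a power less than one. A theorem of Ji and Shi states that a minimizer of the dual problem yields a saddle point, and hence the optimal terminal wealth. We give a short proof, which includes the existence of the minimizer and the feasibility of the resulting wealth. It consists of one minimization in a Hilbert space and one convexity inequality, and needs no stochastic maximum principle. The same argument shows that the Fenchel-Legendre transforms of the coefficients need not be bounded on their domains.

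\textbf{Key words}. recursive utility, nonlinear wealth equation, convex duality, saddle point, It\^{o} process

\textbf{Mathematics Subject Classification (2020)} 60H10 93E20 49N15

\section{Introduction}

Convex duality is one of the main tools for finding an investor's best terminal wealth. One minimizes a functional of the state price density, and then recovers the wealth by inverting the marginal utility.

For linear wealth equations, the method was developed by Karatzas et al \cite{KLSX} and Cvitani\'c and Karatzas \cite{CK}. Schied \cite{Sc} extended it to robust preferences with a penalty. Utilities given by a backward stochastic differential equation (BSDE) were treated by Matoussi, Mezghani and Mnif \cite{MMM} and by Heyne, Kupper and Tangpi \cite{HKT}.

For nonlinear wealth equations, Cuoco and Cvitani\'c \cite{CC} applied duality to a large investor. El Karoui, Peng and Quenez \cite{EPQ} took the terminal wealth as the control and derived a maximum principle for recursive utilities with smooth coefficients. Ji and Shi \cite{JS} allowed both the drift and the generator to be concave and nonsmooth. This covers a higher borrowing rate, certain large investor models, and the ambiguity model of Chen and Epstein \cite{CE}. Their main result, \cite[Theorem 3.5]{JS}, constructs a saddle point from a dual minimizer.

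The proof in \cite{JS} finds the minimizer in two stages, the first of which is referred to the method of \cite{CC}. It then applies the stochastic maximum principle to the dual problem, identifies the adjoint process, and invokes the comparison theorem for BSDEs. Lastly, it differentiates the dual value function to obtain a budget equality. The companion paper \cite{JS2} takes the same route for a linear wealth equation, and we know of no other proof. Our numbering and comments refer to the arXiv text of \cite{JS}, the only version we have consulted.

We replace these arguments by two elementary ones. First, we regard the two dual deflators as points of the Hilbert space of It\^{o} processes. There the dual functional is built from suprema of linear expressions, so it is convex and lower semicontinuous. It is also coercive, so it has a minimizer. Second, one inequality along a segment shows that this minimizer also minimizes the Lagrangian with the candidate wealth held fixed. The Lagrangian has three dual arguments. Varying them one at a time gives the budget equality, the feasibility of the candidate, and the worst case property. Feasibility is needed for a saddle point, but is not checked in \cite{JS}.

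Both devices have a history. Convex analysis on a space of It\^{o} processes is due to Bismut \cite{Bi}. Treating the densities themselves as the variables is usual in duality theory, and is also the idea behind \cite[Lemma 3.1]{JS}. Our suprema are perspective functions, which Delarue and Lavigne \cite[Section 5.1]{DL} use, together with Sion's minimax theorem, in a robust control problem. The inequality along a segment comes from a classical proof of the minimax theorem \cite[Chapter VI]{ET}; similar perturbations of a dual minimizer appear in Cvitani\'c and Karatzas \cite{CK2}. Our contribution is the observation that these devices give the whole theorem. No minimax theorem and no result of \cite{JS} or \cite{CC} is used. Beyond It\^{o} calculus and basic Hilbert space theory, we cite only the solvability of Lipschitz BSDEs and the measurable selection of supergradients, both for setting up the problem.

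Section 2 sets out the model and its variational form. Section 3 proves the theorem. Section 4 removes the assumption that the transforms of the coefficients are bounded on their domains.

\section{Formulation of the problem}

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$, with augmented natural filtration $\{\mathcal{F}_t\}$. All processes are progressively measurable, and controls that agree $dt\otimes dP$-a.e.\ are identified. We write $L^2$ for the square integrable $\mathcal{F}_T$-measurable variables, $M^2$ for the processes with $E\int_0^T|\phi_t|^2dt<\infty$, and $S^2$ for the continuous processes with $E\sup_t|\phi_t|^2<\infty$. The norm $|\cdot|$ is Euclidean.

\subsection{The wealth process}

Fix an initial wealth $x>0$. A portfolio $\pi$ produces the wealth
\begin{equation}
dX_t=b(t,X_t,q_t)dt+q_t\cdot dW_t,\qquad q_t=\sigma_t'\pi_t, \label{wealth}
\end{equation}
where the volatility matrix $\sigma$ and its inverse are bounded. We treat the last two arguments of $b$ as one vector $v\in\mathbb{R}^{1+d}$.

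\begin{assumption}\label{Ab}
The random function $b(t,v)$ is progressively measurable for each $v$, and is concave and $C$-Lipschitz in $v$. Moreover $b(\cdot,0)\in M^2$ and $b(t,0)\geq0$.
\end{assumption}

\subsection{The recursive utility}

The utility of a terminal wealth $\xi$ is the initial value of the BSDE
\begin{equation}
-dY_t=f(t,Y_t,Z_t)dt-Z_t\cdot dW_t,\qquad Y_T=u(\xi). \label{utility}
\end{equation}

\begin{assumption}\label{Af}
The random function $f(t,v)$ is progressively measurable for each $v\in\mathbb{R}^{1+d}$, and is concave and $C$-Lipschitz in $v$. Moreover $f(\cdot,0)\in M^2$.
\end{assumption}

\begin{assumption}\label{Au}
The function $u:[0,\infty)\to\mathbb{R}$ is continuous, strictly increasing, strictly concave, and $C^1$ on $(0,\infty)$. It satisfies $u'(0+)=\infty$, $u'(\infty)=0$, $u(\infty)=\infty$, and $|u(w)|\leq k(1+w^p)$ for some $k>0$ and $p\in(0,1)$.
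\end{assumption}

These three assumptions hold throughout. They are Assumptions 2.4--2.6 of \cite{JS}, without the continuity of $f$ in $t$ and without the second derivative of $u$.

\subsection{Backward formulation}

Let $U=\{\xi\in L^2:\xi\geq0\}$. A BSDE with terminal value in $L^2$ and a uniformly Lipschitz generator whose value at the origin lies in $M^2$ has a unique solution in $S^2\times M^2$ \cite{PP,EPQ1}. Thus each $\xi\in U$ determines a solution $(X^\xi,q^\xi)$ of (\ref{wealth}) with $X_T^\xi=\xi$, and a solution $(Y^\xi,Z^\xi)$ of (\ref{utility}). The theorem of Ji and Shi concerns the problem
\begin{equation}
\text{maximize }Y_0^\xi\quad\text{over}\quad\mathcal{A}(x)=\{\xi\in U:X_0^\xi=x\}. \label{primal}
\end{equation}
The elements of $\mathcal{A}(x)$ are called feasible.

\subsection{Variational formulation}

For $\theta=(\beta,\gamma)$ and $\rho=(\mu,\nu)$ in $\mathbb{R}\times\mathbb{R}^d$, define the Fenchel-Legendre transforms
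\[
F(t,\theta)=\sup_v[f(t,v)-\theta\cdot v],\qquad \tilde b(t,\rho)=\sup_v[b(t,v)-\rho\cdot v],
\]
and the sets of processes
\[
\mathcal{B}=\{\theta:F(\cdot,\theta_\cdot)\in M^2\},\qquad \mathcal{B}'=\{\rho:\tilde b(\cdot,\rho_\cdot)\in M^2\}.
\]
Both transforms equal $+\infty$ outside the closed ball of radius $C$, so these processes are bounded by $C$. The next condition is Assumption 2.9 of \cite{JS}. We keep it until Section 4.

\begin{assumption}\label{Abound}
There is a constant that bounds $|F|$ and $|\tilde b|$ wherever they are finite.
\end{assumption}

For bounded $\theta=(\beta,\gamma)$, the unique solution of $d\Gamma_t=\Gamma_t(\beta_tdt+\gamma_t\cdot dW_t)$ with $\Gamma_0=1$ is
\[
\Gamma_t^\theta=\exp\Big(\int_0^t(\beta_s-\tfrac12|\gamma_s|^2)ds+\int_0^t\gamma_s\cdot dW_s\Big).
\]
Put $N^\rho=\Gamma^{-\rho}$. Any power of $\Gamma^\theta$ is a bounded process times an exponential martingale with bounded integrand. Doob's inequality therefore gives
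\begin{equation}
\sup_{|\theta|\leq C}E\sup_{t\leq T}(\Gamma_t^\theta)^r<\infty\qquad\text{for every }r\in\mathbb{R}. \label{moments}
\end{equation}
The utility of $\xi\in U$ under $\theta\in\mathcal{B}$ and its price under $\rho\in\mathcal{B}'$ are
\begin{align*}
J(\xi,\theta)&=E\Big[\Gamma_T^\theta u(\xi)+\int_0^T\Gamma_t^\theta F(t,\theta_t)dt\Big],\\
\Pi(\xi,\rho)&=E\Big[N_T^\rho\xi-\int_0^TN_t^\rho\tilde b(t,\rho_t)dt\Big].
\end{align*}
The following representation is due to El Karoui, Peng and Quenez \cite{EPQ1}. We recall its proof for completeness.

\begin{lemma}\label{rep}
The sets $\mathcal{B}$ and $\mathcal{B}'$ are nonempty, and for $\xi\in U$,
\[
Y_0^\xi=\min_{\theta\in\mathcal{B}}J(\xi,\theta),\qquad X_0^\xi=\max_{\rho\in\mathcal{B}'}\Pi(\xi,\rho).
\]
\end{lemma}

\noindent\textbf{Proof:} Write $R=(Y^\xi,Z^\xi)$ and $S=(X^\xi,q^\xi)$. Apply It\^{o}'s formula to $\Gamma^\theta Y^\xi$ and $N^\rho X^\xi$. Each stochastic integrand is the product of a process in $S^2$ and one in $M^2$, so the stochastic integrals have mean zero. Hence
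\begin{equation}
\begin{aligned}
J(\xi,\theta)-Y_0^\xi&=E\int_0^T\Gamma_t^\theta\big[F(t,\theta_t)+\theta_t\cdot R_t-f(t,R_t)\big]dt,\\
X_0^\xi-\Pi(\xi,\rho)&=E\int_0^TN_t^\rho\big[\tilde b(t,\rho_t)+\rho_t\cdot S_t-b(t,S_t)\big]dt.
\end{aligned}\label{gap}
\end{equation}
Both brackets are nonnegative. A finite concave function that depends measurably on a parameter has, along any measurable argument, a measurable supergradient \cite[Theorem 14.56 and Corollary 14.6]{RW}. So we may choose a progressively measurable supergradient $\theta_t$ of $f(t,\cdot)$ at $R_t$. Then $|\theta|\leq C$ and the first bracket vanishes, which also shows that $F(\cdot,\theta_\cdot)\in M^2$. A supergradient $\rho_t$ of $b(t,\cdot)$ at $S_t$ does the same for the second bracket. \hfill$\Box$

\medskip
Thus (\ref{primal}) is a game with payoff $J$ on $\mathcal{A}(x)\times\mathcal{B}$.

\section{Main results}

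For $y>0$, let $I(y)=(u')^{-1}(y)$. This is the unique maximizer of $u(w)-yw$ over $w\geq0$, and we call the maximum $\tilde u(y)$. For $a=(\zeta,\theta,\rho)$ in $\Lambda=(0,\infty)\times\mathcal{B}\times\mathcal{B}'$, set
\begin{equation}
D(a)=\zeta x+E\Big[\int_0^T\big(\Gamma_t^\theta F(t,\theta_t)+\zeta N_t^\rho\tilde b(t,\rho_t)\big)dt+\Gamma_T^\theta\,\tilde u\Big(\frac{\zeta N_T^\rho}{\Gamma_T^\theta}\Big)\Big]. \label{dual}
\end{equation}
The dual problem is $V_*(x)=\inf_\Lambda D$. In \cite[Lemma 3.3]{JS}, one takes $\hat\zeta$ minimizing $\inf_{\theta,\rho}D(\zeta,\theta,\rho)$, and then $(\hat\theta,\hat\rho)$ minimizing $D(\hat\zeta,\cdot,\cdot)$. The triples so obtained are exactly the minimizers of $D$ on $\Lambda$. We also need the Lagrangian
\begin{equation}
L(\xi,a)=J(\xi,\theta)+\zeta\big(x-\Pi(\xi,\rho)\big). \label{lag}
\end{equation}

\begin{lemma}\label{best}
For $a\in\Lambda$, the variable $\xi_a=I(\zeta N_T^\rho/\Gamma_T^\theta)$ belongs to $U$. It is the unique maximizer of $L(\cdot,a)$ on $U$, and $L(\xi_a,a)=D(a)$. In particular, $D(a)$ is finite.
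\end{lemma}

\noindent\textbf{Proof:} If $w=I(y)\geq1$, concavity gives $yw=wu'(w)\leq u(w)-u(0)\leq3kw^p$. Therefore
\begin{equation}
I(y)\leq1+(3k/y)^{1/(1-p)},\qquad y>0, \label{growth}
\end{equation}
and $\xi_a\in L^2$ by (\ref{moments}). The part of $L(\xi,a)$ that depends on $\xi$ is $E[\Gamma_T^\theta u(\xi)-\zeta N_T^\rho\xi]$. Maximizing under the expectation gives the other assertions. \hfill$\Box$

\medskip
We now change variables. Let $\mathcal{H}$ be the space of It\^{o} processes
\[
G_t=G_0+\int_0^tg_sds+\int_0^th_s\cdot dW_s,\qquad G_0\in\mathbb{R},\quad \dot G:=(g,h)\in M^2.
\]
With $\|G\|^2=G_0^2+E\int_0^T|\dot G_t|^2dt$, it is a copy of the Hilbert space $\mathbb{R}\times M^2$. It embeds continuously in $S^2$ by Doob's inequality. We identify $a=(\zeta,\theta,\rho)\in\Lambda$ with
\[
(G,H)=(\Gamma^\theta,\zeta N^\rho)\in\mathcal{H}\times\mathcal{H}.
\]
No information is lost, since $\zeta=H_0$, $\theta=\dot G/G$ and $\rho=-\dot H/H$. \emph{From now on, convex combinations and norms of points of $\Lambda$ are taken in $\mathcal{H}\times\mathcal{H}$.} Put
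\begin{equation}
\begin{aligned}
\Phi(G,H)=xH_0&+E\int_0^T\sup_v\big[G_tf(t,v)-\dot G_t\cdot v\big]dt\\
&+E\int_0^T\sup_v\big[H_tb(t,v)+\dot H_t\cdot v\big]dt.
\end{aligned}\label{Phi}
\end{equation}
On $\Lambda$, the two suprema are $G_tF(t,\theta_t)$ and $H_t\tilde b(t,\rho_t)$. So for $a=(G,H)\in\Lambda$,
\begin{align}
L(\xi,a)&=\Phi(a)+E\big[G_Tu(\xi)-H_T\xi\big], \label{L2}\\
D(a)&=\Phi(a)+E\sup_{w\geq0}\big[G_Tu(w)-H_Tw\big]. \label{D2}
\end{align}
We use (\ref{D2}) to define $D$ on all of $\mathcal{H}\times\mathcal{H}$.

\begin{lemma}\label{convex}
The functionals $\Phi,D:\mathcal{H}\times\mathcal{H}\to(-\infty,\infty]$ are convex and lower semicontinuous. Under Assumption \ref{Abound},
\begin{equation}
\Lambda=\{(G,H):G\geq0,\ H\geq0,\ G_0=1,\ D(G,H)<\infty\}, \label{domain}
\end{equation}
and so $\Lambda$ is convex.
\end{lemma}

\noindent\textbf{Proof:} For fixed $v$ or $w$, each bracket in (\ref{Phi}) and (\ref{D2}) is a bounded linear map of $(G,H)$ into $L^1(dt\otimes dP)$ or $L^1(P)$. Restrict each supremum to the first $n$ points of a countable dense set. This gives finite, continuous, convex functionals. By monotone convergence they increase to $\Phi$ and $D$, which proves the first assertion.

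Lemma \ref{best} gives the inclusion $\subset$ in (\ref{domain}). Conversely, let $(G,H)$ belong to the right side. Then all three suprema are finite a.e. Since
\[
G_tf(t,v)-\dot G_t\cdot v\geq G_tf(t,0)-CG_t|v|-\dot G_t\cdot v,
\]
taking $v=-n\dot G_t$ with $n\to\infty$ shows that $|\dot G|\leq CG$. Likewise $|\dot H|\leq CH$. Set $\zeta=H_0$, $\theta=\dot G/G$ and $\rho=-\dot H/H$, with $0/0=0$. Then $G$ and $H$ solve the linear equations $\dot G=\theta G$ and $\dot H=-\rho H$, whose coefficients are bounded by $C$. Hence $G=\Gamma^\theta$ and $H=\zeta N^\rho$.

If $\zeta=0$, the supremum in (\ref{D2}) would be $G_Tu(\infty)=\infty$. So $\zeta>0$, and the suprema in (\ref{Phi}) are $G_tF(t,\theta_t)$ and $H_t\tilde b(t,\rho_t)$. As they are finite a.e., Assumption \ref{Abound} gives $\theta\in\mathcal{B}$ and $\rho\in\mathcal{B}'$. \hfill$\Box$

\begin{lemma}\label{exist}
Under Assumption \ref{Abound}, $D$ attains its minimum on $\Lambda$.
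\end{lemma}

\noindent\textbf{Proof:} Take $v=0$ and $w=0$ in the suprema, and use $b(t,0)\geq0$ and (\ref{moments}). For a constant $c$ independent of $a\in\Lambda$, we get
\[
D(a)\geq\zeta x+E\Big[\int_0^T\Gamma_t^\theta f(t,0)dt+\Gamma_T^\theta u(0)\Big]\geq\zeta x-c.
\]
Enlarging $c$, we also have $\|a\|\leq c(1+\zeta)$ by (\ref{moments}). So the nonempty nested sets $\{a\in\Lambda:D(a)\leq V_*(x)+1/n\}$ are bounded. They are closed and convex by Lemma \ref{convex}, hence weakly compact, and so they have a common point. \hfill$\Box$

\medskip
We can now prove the theorem of Ji and Shi.

\begin{theorem}\label{main}
Let Assumptions \ref{Ab}, \ref{Af}, \ref{Au} and \ref{Abound} hold, and let $x>0$. Then $D$ has a minimizer on $\Lambda$. For every minimizer $\hat a=(\hat\zeta,\hat\theta,\hat\rho)$, the terminal wealth
\[
\hat\xi=I\Big(\hat\zeta\,\frac{N_T^{\hat\rho}}{\Gamma_T^{\hat\theta}}\Big)
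\]
belongs to $\mathcal{A}(x)$, and $(\hat\xi,\hat\theta)$ is a saddle point:
\begin{equation}
J(\xi,\hat\theta)\leq J(\hat\xi,\hat\theta)\leq J(\hat\xi,\theta)\qquad\text{for all }\xi\in\mathcal{A}(x),\ \theta\in\mathcal{B}. \label{saddle}
\end{equation}
Moreover, $\hat\xi$ is the unique solution of (\ref{primal}), and $Y_0^{\hat\xi}=V_*(x)$.
\end{theorem}

\noindent\textbf{Proof:} Lemma \ref{exist} provides a minimizer. Let $\hat a=(\hat G,\hat H)$ be any one. By Lemma \ref{best}, $\hat\xi\in U$ and $L(\hat\xi,\hat a)=D(\hat a)$.

\textbf{Step 1.} We show that $\hat a$ minimizes $L(\hat\xi,\cdot)$ on $\Lambda$.

Fix $a=(G,H)\in\Lambda$. For $0<\varepsilon<1$, let $a_\varepsilon=(1-\varepsilon)\hat a+\varepsilon a\in\Lambda$ and
\[
\xi_\varepsilon:=\xi_{a_\varepsilon}=I\Big(\frac{(1-\varepsilon)\hat H_T+\varepsilon H_T}{(1-\varepsilon)\hat G_T+\varepsilon G_T}\Big).
\]
The function $L(\xi_\varepsilon,\cdot)$ is convex by (\ref{L2}) and Lemma \ref{convex}. Together with Lemma \ref{best}, this gives
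\begin{align*}
D(\hat a)\leq D(a_\varepsilon)=L(\xi_\varepsilon,a_\varepsilon)&\leq(1-\varepsilon)L(\xi_\varepsilon,\hat a)+\varepsilon L(\xi_\varepsilon,a)\\
&\leq(1-\varepsilon)D(\hat a)+\varepsilon L(\xi_\varepsilon,a).
\end{align*}
Hence $D(\hat a)\leq L(\xi_\varepsilon,a)$. The argument of $I$ above lies between $\hat H_T/\hat G_T$ and $H_T/G_T$. Since $I$ is monotone and continuous, $0\leq\xi_\varepsilon\leq\max(\hat\xi,\xi_a)\in L^2$, and $\xi_\varepsilon\to\hat\xi$ a.s.\ as $\varepsilon\downarrow0$. Dominated convergence in (\ref{L2}) yields $L(\hat\xi,\hat a)=D(\hat a)\leq L(\hat\xi,a)$.

\textbf{Step 2.} We deduce feasibility and the second inequality in (\ref{saddle}).

By Step 1, the triple $(\hat\zeta,\hat\theta,\hat\rho)$ minimizes
\[
J(\hat\xi,\theta)+\zeta\big(x-\Pi(\hat\xi,\rho)\big)
\]
over $(0,\infty)\times\mathcal{B}\times\mathcal{B}'$. Varying $\zeta$ alone gives $\Pi(\hat\xi,\hat\rho)=x$. Varying $\rho$ alone then gives $\Pi(\hat\xi,\rho)\leq x$ for all $\rho\in\mathcal{B}'$. Varying $\theta$ alone gives $J(\hat\xi,\hat\theta)\leq J(\hat\xi,\theta)$ for all $\theta\in\mathcal{B}$. By Lemma \ref{rep},
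\begin{equation}
X_0^{\hat\xi}=\Pi(\hat\xi,\hat\rho)=x,\qquad Y_0^{\hat\xi}=J(\hat\xi,\hat\theta)=L(\hat\xi,\hat a)=V_*(x). \label{attain}
\end{equation}

\textbf{Step 3.} We obtain the first inequality in (\ref{saddle}) and uniqueness.

Let $\xi\in\mathcal{A}(x)$ differ from $\hat\xi$. Then $\Pi(\xi,\hat\rho)\leq x$, so Lemmas \ref{rep} and \ref{best} give
\[
Y_0^\xi\leq J(\xi,\hat\theta)\leq L(\xi,\hat a)<L(\hat\xi,\hat a)=J(\hat\xi,\hat\theta)=Y_0^{\hat\xi}.
\]
Both claims follow. \hfill$\Box$

\begin{remark}
Theorem 3.5 of \cite{JS} has one further hypothesis, Assumption 3.4, printed as $|I(y)|\leq k_3+k_4y^{p_1}$ with $p_1\geq0$. Since $I(0+)=\infty$, the exponent is presumably meant to be $-p_1$. In that form the bound follows from the other hypotheses, by (\ref{growth}). We have assumed neither form.
\end{remark}

\begin{remark}
The budget equality proved in \cite{JS} is $\Pi(\hat\xi,\hat\rho)=x$, which by itself gives only $X_0^{\hat\xi}\geq x$. The variation of $\rho$ in Step 2 supplies the reverse inequality.
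\end{remark}

\section{Investors with unbounded ambiguity penalties}

In the K-ignorance model of \cite{CE}, the generator is $f=-\sum_iK_i|z_i|$ with $K_i\geq0$, and $F$ vanishes on its domain. An investor may instead penalize a prior more and more heavily as it approaches the edge of the plausible set. For example, the concave Lipschitz generator $f(t,y,z)=\log(1+|z|)-|z|$ has
\[
F(t,\beta,\gamma)=-\log(1-|\gamma|)-|\gamma|\qquad\text{if }\beta=0\text{ and }|\gamma|<1,
\]
and $F=\infty$ otherwise. Assumption \ref{Abound} fails here, but the proof of Section 3 still applies.

\begin{proposition}
All the conclusions of Theorem \ref{main} hold for $x>0$ under Assumptions \ref{Ab}, \ref{Af} and \ref{Au} alone.
\end{proposition}

\noindent\textbf{Proof:} Enlarge $\mathcal{B}$ and $\mathcal{B}'$ to the sets $\bar{\mathcal{B}}$ and $\bar{\mathcal{B}}'$ of processes that are bounded by $C$ and satisfy, respectively,
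\[
E\int_0^T\Gamma_t^\theta F(t,\theta_t)dt<\infty,\qquad E\int_0^TN_t^\rho\tilde b(t,\rho_t)dt<\infty.
\]
Let $\bar\Lambda=(0,\infty)\times\bar{\mathcal{B}}\times\bar{\mathcal{B}}'$. The identities (\ref{gap}), and hence Lemma \ref{rep}, remain valid for the larger sets.

Assumption \ref{Abound} was used only in the last sentence of the proof of Lemma \ref{convex}. At that point the finiteness of $\Phi$ already gives $\theta\in\bar{\mathcal{B}}$ and $\rho\in\bar{\mathcal{B}}'$. So the results of Section 3 hold for $\bar\Lambda$ without that assumption. In particular, $D$ has a minimizer on $\bar\Lambda$, and every such minimizer satisfies (\ref{attain}).

For such a minimizer, both nonnegative brackets in (\ref{gap}) vanish a.e.\ when $\xi=\hat\xi$. That is,
\[
F(t,\hat\theta_t)=f(t,R_t)-\hat\theta_t\cdot R_t,\qquad \tilde b(t,\hat\rho_t)=b(t,S_t)-\hat\rho_t\cdot S_t.
\]
The right sides belong to $M^2$, so the minimizer lies in $\Lambda$. Therefore $D$ has the same minimum and the same minimizers on $\Lambda$ and on $\bar\Lambda$, and the conclusions for $\Lambda$ follow from those for $\bar\Lambda$. \hfill$\Box$

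\end{document}
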